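# Benign population landscapes transfer in $\ell_p$ phase retrieval exactly when $p>(4d-6)/(3d-4)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Díaz, and Jiang showed that phase retrieval with the $\ell_1$ loss can have spurious local minima at arbitrarily large sample sizes, although its population landscape is benign. We ask how smooth the loss must be for these minima to disappear, and answer the question for the $\ell_p$ losses with Gaussian measurements in any fixed dimension $d$. For every $p>1$, the empirical objective is continuously differentiable and the population landscape is benign. We prove that the empirical landscape is benign with probability tending to one if, and only if, $p>(4d-6)/(3d-4)$. Below this threshold, spurious minima exist with probability tending to one, and we determine the exponent with which their number grows in the sample size. Thus, the obstruction does not need kinks, and transfer does not need uniform convergence of Hessians.

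## 1 Introduction

An objective has a benign landscape when all its critical points, apart from the global minimizers, are strict saddles. In statistical problems, one often verifies this property for the population objective and then passes to the empirical objective through a uniform law of large numbers for the first two derivatives [8].

Wang, Díaz, and Jiang [11] discovered that this passage can fail for a nonsmooth loss. Their example is Gaussian phase retrieval with the $\ell_1$ loss. In each fixed dimension $d\ge4$, it has sharp spurious minima with asymptotic probability at least $0.136$. They attribute these minima to kinks, whose linear growth overrides the negative curvature of a population saddle. Many losses have neither kinks nor two continuous derivatives, which leads to our question:

> *How smooth must the loss be for benign population geometry to transfer?*

We answer it for the family that joins the example of [11] to least squares. Given a unit vector $x^\star\in\mathbb R^d$, independent standard Gaussian vectors $a_1,\dots,a_n$, and $p>1$, let
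$$F_n(x)=\frac1n\sum_{i=1}^n\big|\langle a_i,x\rangle^2-\langle a_i,x^\star\rangle^2\big|^p,\qquad F=\mathbb EF_n .$$

**Population objective.** The population landscape has the same shape for every $p$. Its critical points are $\pm x^\star$, the origin, and a $(d-2)$-dimensional sphere $\mathcal S$ of strict saddles.

**Empirical landscape.** The empirical landscape undergoes a phase transition. Set
$$p_d=\frac{4d-6}{3d-4},\qquad\text{and, for } p<2,\qquad \theta=\frac{d-2}{2}-(d-1)\frac{p-1}{2-p}.$$
The exponent $\theta$ has the sign of $p_d-p$. We prove three results, with $d$ fixed and $n\to\infty$.

1. (**Transfer**) If $p>p_d$, the landscape of $F_n$ is benign with probability tending to one.
2. (**Failure of transfer**) If $1<p<p_d$, then $F_n$ has $n^{\theta+o(1)}$ spurious local minima with probability tending to one.
3. (**Critical exponent**) If $p=p_d>1$, spurious minima exist with probability bounded away from zero.

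For example, $p_2=1$, $p_3=6/5$, $p_4=5/4$, and $p_d\uparrow4/3$. So $4/3$ is the smallest exponent for which transfer holds in every fixed dimension.

**Intuition.** A measurement with a small residual $s$ adds to $\nabla^2F_n(x)$ a positive rank-one matrix of size about $s^{p-2}/n$. At a given point, some measurement contributes curvature of order one with probability about $n^{-(p-1)/(2-p)}$. On $\mathcal S$, the population Hessian has one negative and $d-2$ zero eigenvalues, so making it uniformly positive takes $d-1$ such measurements. Empirical critical points lie in a tube of volume about $n^{-1}$ around $\mathcal S$, where $\nabla F_n$ has density about $n^{d/2}$ at zero. These factors multiply to $n^\theta$.

**Outline.** After discussing related work, we fix notation in Section 2 and state the results in Section 3. Section 4 describes the proof, and Section 5 discusses limitations. Full proofs are in the appendix.

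### Related work

**Population-to-empirical transfer.** The results of [6, 8] rest on uniform approximation of Hessians. This fails here for every $p<2$, because $\nabla^2F_n$ is unbounded near each zero residual. The closest work is [11], which treats $p=1$ and bounds the expected number of spurious minima below by a multiple of $n^{d/2-1}$. We borrow its plan of counting minima in a shrinking tube by two moments, including its division of pairs into tangential and normal-dominated ones.

**Phase retrieval landscapes.** The population critical points for $p=1$ were found in [4], whose spectral argument we adapt. Benign empirical landscapes are known for least squares [10] and for the $\ell_1$ loss smoothed at a fixed bandwidth [12]. Algorithms for $\ell_p$ fitting in phase retrieval appear in [9]. Kac–Rice counts for smooth losses with $n$ proportional to $d$ appear in [1, 7]. We know of no earlier threshold in the smoothness of the loss.

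**Local times.** Our lower bound involves the local time of a Gaussian field. The Fourier approach to local times is due to Berman [2]. Our selection of good scales is in the spirit of arguments for polarity [3] and thick points [5].

## 2 Preliminaries

**Basic notation.** Throughout, $d\ge2$ and $p>1$ are fixed. We write $e=x^\star$, $m=d-2$, and $\mathbb S=\{u\perp e:\|u\|=1\}$. The standard Gaussian measure is $\gamma$. Positive constants $c,C$ may change between lines and may depend on fixed parameters, but never on $n$. For $p<2$, we use the exponents
$$\alpha=\frac1{2-p},\qquad H=p-\frac12 .$$
Note that $\alpha\ge p$, that $\alpha-1=\alpha(p-1)$, and that $\theta=d/2-1-(d-1)(\alpha-1)$.

**Derivatives of the loss.** Put $Y=\langle a,x-e\rangle$, $Z=\langle a,x+e\rangle$, $s_x(a)=\min\{|Y|,|Z|\}$, and $\psi(y)=\operatorname{sign}(y)|y|^{p-1}$. The loss $f_x(a)=|YZ|^p$ has gradient
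$$g_x(a)=p\big(\psi(Y)|Z|^p+|Y|^p\psi(Z)\big)a=2p\,\psi(YZ)\langle a,x\rangle a.\tag{2.1}$$
Where $s_x(a)>0$, its Hessian is $w_x(a)aa^\top$, with
$$w_x(a)=p(p-1)\big(|Y|^{p-2}|Z|^p+|Y|^p|Z|^{p-2}\big)+2p^2\psi(YZ).\tag{2.2}$$
So $F_n$ is $C^1$, and it is smooth off the $2n$ *residual hyperplanes* $\langle a_i,x\pm e\rangle=0$. The singularities in (2.2) are integrable, and $\nabla^2F(x)=\mathbb E[w_x(a)aa^\top]$ for $x\notin\mathbb Re$.

## 3 The second-order landscape of $\ell_p$ phase retrieval

### 3.1 Population landscape

The following proposition is proved in Appendix A.

**Proposition 3.1.** *There are constants $\tau,\kappa_1,\kappa_2>0$, depending only on $p$, such that the critical set of $F$ is $\{0,\pm e\}\cup\mathcal S$, where $\mathcal S=\tau\mathbb S$. The function $F$ has negative curvature along $e$ at the origin. It is smooth off $\mathbb Re$, and*
$$\nabla^2F(\tau u)=-\kappa_1ee^\top+\kappa_2uu^\top\qquad\text{for all }u\in\mathbb S.$$

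Consequently, we can fix a compact tubular neighborhood $\mathcal N$ of $\mathcal S$, disjoint from $\mathbb Re$, on which $\|\nabla F(x)\|\ge c\operatorname{dist}(x,\mathcal S)$.

### 3.2 Empirical landscape

Unlike in the case $p=1$, ordinary Hessians suffice to classify the critical points. The proof is in Appendix B.

**Theorem 3.2 (Strict saddle property).** *If $n\ge4d$, then almost surely $F_n$ is smooth near every critical point other than $\pm e$, and its Hessian there is nonsingular.*

Let $M_{d,n}$ count the local minimizers of $F_n$ other than $\pm e$. For $n\ge4d$, the only zeros of $F_n$ are almost surely $\pm e$. Hence the landscape is benign exactly when $M_{d,n}=0$. Our main result is proved in Appendix C.

**Theorem 3.3 (Sharp smoothness threshold).** *Fix $d\ge2$ and $p>1$, and let $n\to\infty$.*

1. *If $p>p_d$, then $\mathbb P(M_{d,n}=0)\to1$.*
2. *If $p<p_d$, then for every $\varepsilon>0$ and every sequence $b_n\to0$,*
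$$\mathbb P\big(b_nn^\theta\le M_{d,n}\le n^{\theta+\varepsilon}\big)\to1 .$$
3. *If $p=p_d$, then $\liminf\mathbb P(M_{d,n}>0)>0$.*

As $p\downarrow1$, the exponent $\theta$ tends to the exponent $d/2-1$ found in [11].

## 4 Proof strategy

The proof uses three tools. We state them here and prove them in Appendices D and E.

**Separating the large curvatures.** The empirical Hessian is the sum of the population Hessian, a small error, and a bounded number of positive rank-one terms. To make this precise, let $p<2$, $\beta=\min\{p-1,1/3\}$, and $0<\varepsilon<\beta/2$. Set
$$\eta=n^{-1-\varepsilon},\qquad\lambda=n^{2\varepsilon-\beta}.$$
Define $\bar w_x$ by replacing $|Y|^{p-2}$ and $|Z|^{p-2}$ in (2.2) with $\max\{|Y|,\eta\}^{p-2}$ and $\max\{|Z|,\eta\}^{p-2}$. For $x\in\mathcal N$,
$$0\le w_x-\bar w_x\le C(1+\|a\|)^2s_x^{p-2}\,1_{\{s_x<\eta\}}.\tag{4.1}$$

**Lemma 4.1.** *For every $k$, there are a constant $K_0$ and an event $\Omega_n$ with $\mathbb P(\Omega_n^c)=O(n^{-k})$ on which $\max_i\|a_i\|\le\log n$ and the following hold for all $x\in\mathcal N$.*

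- *(I) $\|\nabla F_n(x)-\nabla F(x)\|\le n^{\varepsilon-1/2}$.*
- *(II) At most $K_0$ indices satisfy $s_x(a_i)\le\eta$, and at least $d$ satisfy $s_x(a_i)\le n^{\varepsilon-1}$.*
- *(III) $\|\frac1n\sum_i\bar w_x(a_i)a_ia_i^\top-\nabla^2F(x)\|_{\rm op}\le\lambda$.*

For the upper bound on $M_{d,n}$, we use this lemma to control the determinant of a positive definite Hessian through just $d$ measurements. The other measurements give the gradient a bounded density. This accounts for every way of forming a minimum, including those with fewer than $d-1$ large curvatures.

**Counting a family of minimizers.** For the lower bound, we count points where the gradient is tiny and $d-1$ suitably oriented measurements have residuals of order $n^{-\alpha}$. The second moment requires a two-point estimate. Call $x,y\in\mathcal N$ *transversal* if
$$\operatorname{dist}(y,\operatorname{span}\{x,e\})\ge c_*\|x-y\|,\qquad c_*=\tau/(2+4\tau).$$

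**Lemma 4.2.** *Let $p<2$, $x,y\in\mathcal N$, and $t=\|x-y\|$.*

- *(I) We have $|\mathbb Ee^{i\langle\xi,g_x\rangle}|\le\min\{e^{-c\min(\|\xi\|^2,1)},C\|\xi\|^{-c}\}$. Hence, for large $n$, the density of $\sqrt n\nabla F_n(x)$ conditional on any $2d$ or fewer measurements is at most $C$.*
- *(II) If $p<3/2$ and $k\ge2$, then $\mathbb E\|g_y-g_x\|^k\le C_kt^{k(p-1)+1}$.*
- *(III) Let $p<3/2$ and $\Xi=(g_x,\,t^{-H}(g_y-g_x))$. There is $t_0>0$ such that, for transversal pairs with $1/n\le t\le t_0$,*
$$\big|\mathbb Ee^{i\langle\xi,\Xi\rangle/\sqrt n}\big|^n\le e^{-c\min\{\|\xi\|^2,\|\xi\|,\sqrt n\}}\qquad\text{for all }\xi\in\mathbb R^{2d}.$$

**From positive probability to probability one.** The Paley–Zygmund inequality alone gives only a constant probability. To do better, we approximate the normalized count by a Gaussian local time and prove that this local time is almost surely positive.

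Let $d\ge3$ and $p<3/2$. Let $G$ be the centered Gaussian field on $\mathbb S$ with covariance $\mathbb E[g_{\tau u}g_{\tau v}^\top]$. It has a continuous version by Lemma 4.2(II). Let $\Gamma(u)$ be the projection of $G(u)$ onto $\{e,u\}^\perp$.

A *patch* is the image of a small centered closed cube under an exponential map of $\mathbb S$. On a patch, a smooth orthonormal frame identifies $\Gamma(u)$ with a vector in $\mathbb R^m$. Fix a smooth radial probability density $\phi$ supported in the unit ball of $\mathbb R^d$. Put $\phi_\sigma=\sigma^{-d}\phi(\cdot/\sigma)$, and let $\tilde\phi_\sigma$ be its marginal on $\mathbb R^m$.

**Proposition 4.3.** *On every sufficiently small patch $U$, the density of $(\Gamma(u),\Gamma(v))$ is at most $C\|u-v\|^{-mH}$, and the limit*
$$\Lambda(U)=\lim_{\sigma\to0}\int_U\tilde\phi_\sigma(\Gamma(u))\,du$$
*exists in $L^2$. If finitely many such patches cover $\mathbb S$, then $\sum_U\Lambda(U)>0$ almost surely.*

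## 5 Conclusion and limitations

The obstruction found in [11] survives the removal of all kinks. It disappears at an exponent that depends on the number of flat directions at the population saddle. Our results concern noiseless real Gaussian measurements in fixed dimension, and the convergence may be slow when $p$ is near $p_d$. The upper bound on the count loses a factor $n^\varepsilon$. At $p=p_d$, we show that transfer fails but do not identify the limiting probability.

---

Appendices A, B, and C prove the three results of Section 3. Appendices D and E prove the tools of Section 4 and do not depend on Appendix C.

## A Proof of Proposition 3.1

For symmetric $X$, let $D(X)=p\,\mathbb E[\psi(a^\top Xa)aa^\top]$. With $X_x=xx^\top-ee^\top$, we have $\nabla F(x)=2D(X_x)x$. On the axis, $F(te)=c|t^2-1|^p$. This gives the critical points $0,\pm e$ and the curvature at the origin. Off the axis, $(Y,Z)$ has a nondegenerate Gaussian density that depends smoothly on $x$, so $F$ is smooth.

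For $x\notin\mathbb Re$, the matrix $X_x$ has nonzero eigenvalues $\lambda_1>0>\lambda_2$, with eigenvectors $v_1,v_2$ spanning $\operatorname{span}\{x,e\}$. Thus
$$F(x)=\Phi(\lambda_1,\lambda_2):=\mathbb E|\lambda_1\xi_1^2+\lambda_2\xi_2^2|^p$$
for independent standard normals $\xi_1,\xi_2$. Sign symmetry gives $D(X_x)v_j=(\partial_j\Phi)v_j$, and homogeneity gives
$$\lambda_1\partial_1\Phi+\lambda_2\partial_2\Phi=p\Phi>0.\tag{A.1}$$
The two partial derivatives cannot both vanish, so a critical $x$ is an eigenvector of $X_x$. This forces $x\perp e$, and criticality then means $\partial_1\Phi(\|x\|^2,-1)=0$. The function $\Phi(\cdot,-1)$ is coercive, has negative derivative at zero, and has positive second derivative on $(0,\infty)$. So there is exactly one solution $\|x\|=\tau$, and the radial curvature is $\kappa_2=4\tau^2\partial_1^2\Phi>0$.

Along $x=te+\tau u$, we have $\lambda_1+\lambda_2=t^2+\tau^2-1$ and $\lambda_1\lambda_2=-\tau^2$. Hence $\lambda_1=\tau^2+O(t^2)$ and $\lambda_2=-1+t^2/(1+\tau^2)+O(t^4)$. By (A.1), $\partial_2\Phi=-p\Phi$ at $t=0$. Therefore $\kappa_1=2pF(\tau u)/(1+\tau^2)$. The remaining Hessian entries vanish because $F$ is even in $\langle x,e\rangle$ and $\nabla F=0$ on $\mathcal S$. ∎

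## B Proof of Theorem 3.2

Almost surely, $F_n$ is smooth near the origin, with Hessian $-\frac{2p}n\sum_i|\langle a_i,e\rangle|^{2p-2}a_ia_i^\top\prec0$.

For the other points, condition on the directions $\omega_i=a_i/\|a_i\|$, any $d$ of which are linearly independent. Then $n\nabla F_n(x)=\sum_iW_ig_x(\omega_i)$, where the weights $W_i=\|a_i\|^{2p}$ have a joint density. Let $x\notin\{0,\pm e\}$. By (2.1), $g_x(\omega_i)$ is a nonzero multiple of $\omega_i$ unless $\omega_i$ is orthogonal to $x$, $x-e$, or $x+e$. There are at most $3(d-1)$ such indices, so the vectors $g_x(\omega_i)$ span $\mathbb R^d$.

Take a relatively open face $\mathcal M$ of the arrangement of residual hyperplanes, with $0,\pm e$ removed. The map $(x,W)\mapsto\sum_iW_ig_x(\omega_i)$ is smooth on $\mathcal M\times(0,\infty)^n$, because the terms whose hyperplanes contain $\mathcal M$ vanish identically. It is a submersion by the spanning property. By parametric transversality, zero is almost surely a regular value of the restriction of $\nabla F_n$ to $\mathcal M$. Hence there are no zeros if $\dim\mathcal M<d$, and all zeros are nondegenerate if $\dim\mathcal M=d$. There are finitely many faces. ∎

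## C Proof of Theorem 3.3

### C.1 Localization

**Lemma C.1.** *With probability tending to one, every critical point of $F_n$ lies in $\{0,\pm e\}\cup\mathcal N$.*

*Proof.* We claim that $\|D(X_x)x\|\ge c\|X_x\|^{p-1}\|x\|$ outside $\mathcal N$. Since $D$ is continuous and homogeneous of degree $p-1$, Proposition 3.1 reduces this to checking sequences that tend to $0$, $\infty$, or $\pm e$.

In the first two cases, a limit point $X_0$ of $X_x/\|X_x\|$ has the form $\pm vv^\top$, so $D(X_0)$ is definite. In the third case, $X_0=ev^\top+ve^\top\ne0$. Then $2v^\top D(X_0)e=p\,\mathbb E|a^\top X_0a|^p>0$, so $D(X_0)e\ne0$. This proves the claim.

The empirical version of $D$ converges uniformly on the unit sphere of symmetric matrices. Thus $\|\nabla F_n(x)-\nabla F(x)\|\le o_{\mathbb P}(1)\|X_x\|^{p-1}\|x\|$ uniformly in $x$, and the lemma follows. ∎

If $p\ge2$, the loss is $C^2$. The uniform law of large numbers then gives $e^\top\nabla^2F_ne<0$ on $\mathcal N$ with probability tending to one, provided $\mathcal N$ was chosen thin enough. This proves part 1 for $p\ge2$. From now on, $p<2$.

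### C.2 First moment upper bound

On $\Omega_n$, all critical points in $\mathcal N$ lie in the tube $T_n=\{x:\operatorname{dist}(x,\mathcal S)<Cn^{\varepsilon-1/2}\}$, whose volume is $O(n^{2\varepsilon-1})$. Let $M'$ count the local minimizers in $\mathcal N$. Write $\det^+A=(\det A)1_{\{A\succ0\}}$. Theorem 3.2, the inverse function theorem, and Fatou's lemma give
$$\mathbb E[M'1_{\Omega_n}]\le\liminf_{r\to0}\frac C{r^d}\int_{T_n}\mathbb E\big[1_{\Omega_n}1_{\{\|\nabla F_n(x)\|\le r\}}\,{\det}^+\nabla^2F_n(x)\big]\,dx.\tag{C.1}$$

**Step 1: Bound the determinant.** Fix $x\in T_n$, and let $\tau u$ be its nearest point in $\mathcal S$. Suppose that $\Omega_n$ holds and $\nabla^2F_n(x)\succ0$. By Lemma 4.1(III),
$$\nabla^2F_n(x)\preceq P-\kappa_1ee^\top+\kappa_2uu^\top,\qquad P=2\lambda I+\frac1n\sum_i(w_x-\bar w_x)(a_i)\,a_ia_i^\top .$$
Let $i_1,\dots,i_d$ index the $d$ smallest values $s_1\le\dots\le s_d\le n^{\varepsilon-1}$ of $s_x(a_i)$. Put
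$$\mu(s)=2\lambda+n^{\varepsilon-1}s^{p-2},\qquad\mu_j=\mu(s_j).$$
By (4.1) and Lemma 4.1(II), for large $n$,
$$v^\top Pv\le\mu_j\qquad\text{for all unit }v\perp a_{i_1},\dots,a_{i_{j-1}}.\tag{C.2}$$
So the $j$th largest eigenvalue of $P$ is at most $\mu_j$. Since $\det(P+\kappa_2uu^\top)\le(1+\kappa_2/\lambda_{\min}(P))\det P$, we obtain
$$\det\nabla^2F_n(x)\le(\mu_d+\kappa_2)\prod_{j<d}\mu_j.\tag{C.3}$$

**Step 2: Use positivity.** Let $a'$ denote the projection of $a$ onto $u^\perp$. Apply Gram–Schmidt to $a'_{i_1},\dots,a'_{i_{d-1}}$ to get an orthonormal basis $v_1,\dots,v_{d-1}$ of $u^\perp$. Testing the Hessian on $v_j$ and using (C.2) gives
$$\kappa_1\langle e,v_j\rangle^2\le\mu_j\qquad\text{for all }j<d.\tag{C.4}$$
Summing over $j$ shows that $\mu_1\ge\kappa_1/d$.

**Step 3: Integrate.** We sum over the at most $n^d$ possible tuples $(i_1,\dots,i_d)$. For each, we keep only the constraints (C.4), $\mu_1\ge\kappa_1/d$, and $s_j\le n^{\varepsilon-1}$. Conditional on these $d$ measurements, $\nabla F_n(x)$ has density at most $Cn^{d/2}$ by Lemma 4.2(I).

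Given $a'$, both $Y$ and $Z$ are Gaussian with variance $\langle x,u\rangle^2\ge c$. So the law of $(s_x(a),a')$ is dominated by $C\,ds$ times the standard Gaussian law on $u^\perp$. Under the dominating measure, $(\langle e,v_j\rangle)_{j<d}$ is uniform on the unit sphere. Hence, for given $s_j$, the event (C.4) has probability at most $C\prod_{j<d}\min\{1,\sqrt{\mu_j}\}$. It follows from (C.1) and (C.3) that
$$\mathbb E[M'1_{\Omega_n}]\le Cn^{d/2-1+2\varepsilon}I_1I_2^{d-2}I_3,$$
where, with all integrals over $[0,n^{\varepsilon-1}]$,
$$I_1=n\!\int\!\mu\,1_{\{\mu\ge\kappa_1/d\}}\,ds,\qquad I_2=n\!\int\!\min\{\mu,\mu^{3/2}\}\,ds,\qquad I_3=n\!\int\!(\mu+\kappa_2)\,ds.$$

Below, constants in exponents do not depend on $\varepsilon$. Direct integration gives $I_3\le Cn^\varepsilon$. The integrand of $I_1$ is supported on $s\le Cn^{-(1-\varepsilon)\alpha}$, so $I_1\le Cn^{1-\alpha+C\varepsilon}$. For $I_2$, take $b=\min\{\alpha,3/2\}-\varepsilon\ge1$. Then $\min\{\mu,\mu^{3/2}\}\le\mu^b$, and $s^{b(p-2)}$ is integrable, so
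$$I_2\le Cn^{C\varepsilon}\big(\lambda^b+n^{-b(p-1)}\big)\le Cn^{C\varepsilon-\min\{\alpha-1,1/2\}}.$$
Therefore
$$\mathbb E[M'1_{\Omega_n}]\le\begin{cases}Cn^{\theta+C\varepsilon},&p\le4/3,\\ Cn^{1-\alpha+C\varepsilon},&4/3\le p<2.\end{cases}$$
Since $\varepsilon$ is arbitrarily small, Markov's inequality and Lemma C.1 prove part 1 and the upper bound in part 2.

### C.3 A family of spurious minimizers

For the rest of this appendix, $1<p\le p_d$. Thus $d\ge3$, $p<4/3$, and $\theta\ge0$.

Fix $u_0\in\mathbb S$. Let $x_0=\tau u_0$ and $v=u_0+v_0$, where $v_0\perp e,u_0$ is a unit vector. Put $e_j=e$ for $j\le d-2$ and $e_{d-1}=-e$. The spaces $\{v,x_0-e\}^\perp$ and $\{v,x_0+e\}^\perp$ are distinct hyperplanes of $v^\perp$. So $v^\perp$ has a basis $b_1,\dots,b_{d-1}$ with $\langle b_j,x_0-e_j\rangle=0$ and $\langle b_j,x_0+e_j\rangle\ne0$. Since $v^\top\nabla^2F(x_0)v=\kappa_2>0$, the matrix $\nabla^2F(x_0)+C_1\sum_jb_jb_j^\top$ is positive definite for large $C_1$.

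By continuity, there are $c_1>0$, disjoint small balls $B_j$ centered at $b_j$, and a ball $B_0\subset\mathcal N$ centered at $x_0$ with the following properties. For all $x\in B_0$ and $y_j\in B_j$:

- the vectors $y_j$ are uniformly linearly independent, and $|\langle y_j,x+e_j\rangle|\ge c$;
- the hyperplane $(x-e_j)^\perp$ meets the ball concentric with $B_j$ of half its radius;
- $\nabla^2F(x)+C_1\sum_jy_jy_j^\top\succeq2c_1I$.

Choose a patch $U$ centered at $u_0$ with $\tau U\subset\operatorname{int}B_0$, small enough for Lemma 4.2(III) and Proposition 4.3. Fix $K>0$. For $q=(u,z)\in U\times\{z\in\mathbb R^2:\|z\|\le K\}$, define
$$x_q=\tau u+\frac{z_1e+z_2u}{\sqrt n},\qquad S(q)=\sqrt n\,\nabla F_n(x_q),\qquad G(q)=G(u)-\kappa_1z_1e+\kappa_2z_2u.$$
All integrals in $q$ are over this domain, and $dq\asymp n\,dx$.

By rotational invariance, $\mathbb ES(q)\in\operatorname{span}\{e,u\}$. Its two coordinates depend only on $z$ and converge in $C^1$ to $(-\kappa_1z_1,\kappa_2z_2)$. Hence
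$$\|\mathbb ES(q)-\mathbb ES(q')\|\ge c\|z-z'\|-C\|u-u'\|,\tag{C.5}$$
and the central limit theorem gives $S\to G$ in finite-dimensional distributions.

Let $h=c_2n^{-\alpha}$, with $c_2>0$ small, and let $\delta=\sqrt n\,h$. The slabs
$$A_j(x)=\{a\in B_j:|\langle a,x-e_j\rangle|\le h\}$$
satisfy $\gamma(A_j(x))\asymp h$. For a tuple $I=(i_1,\dots,i_{d-1})$ of distinct indices, set
$$\chi_I(x)=\prod_{j<d}\frac{1_{\{a_{i_j}\in A_j(x)\}}}{n\gamma(A_j(x))},\qquad L_I=\int\chi_I(x_q)\phi_\delta(S(q))\,dq,\qquad L_n=\sum_IL_I.$$
Deterministically $L_n\le n^C$, so we may choose $\Omega_n$ such that $\mathbb E[L_n^21_{\Omega_n^c}]\to0$.

**Lemma C.2.** *For large $n$, on $\Omega_n$, we have $L_I\le Cn^{-\theta}$ for all $I$, and $M_{d,n}\ge cn^\theta L_n$.*

*Proof.* Suppose $L_I>0$. The set $E_I=\{x\in B_0:\chi_I(x)\ne0,\ \|\nabla F_n(x)\|\le h\}$ lies in a cylinder whose cross-section has volume $O(h^{d-1})$. The axis of this cylinder is orthogonal to all $a_i$, $i\in I$. By (4.1), Lemma 4.1(III), and the choice of $B_0$, the function $F_n$ is $c_1$-strongly convex in that direction on $B_0$. So each line parallel to the axis meets $E_I$ in a set of length at most $2h/c_1$. Hence
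$$L_I\le C(nh)^{1-d}\delta^{-d}nh^d\le Cn^{-\theta}.$$

Next, take $x_q\in E_I$ and consider the ball of radius $3h/c_1$ around it. For $x$ in this ball and $i\in I$, we have $s_x(a_i)\le Ch=o(\eta)$. Off the residual hyperplanes, it follows that
$$(w_x-\bar w_x)(a_i)\ge ch^{p-2}=c\,c_2^{p-2}n\ge C_1n,$$
provided $c_2$ is small. So $F_n$ is $c_1$-strongly convex on the ball. Since $\|\nabla F_n(x_q)\|\le h$, its values on the boundary exceed $F_n(x_q)$, and it has a local minimizer inside.

By Lemma 4.1(II), each minimizer arises from at most $K_0^{d-1}$ tuples. At least $cn^\theta L_n$ tuples have $L_I>0$, which completes the proof. ∎

### C.4 Second moment characterization

For fixed $\sigma>0$, let $L_{n,\sigma}=\int\phi_\sigma(S(q))\,dq$. For $u\ne u'$, the pair $(G(q),G(q'))$ has a density $\varphi_{q,q'}$, as one sees by letting $n\to\infty$ in Lemma 4.2(III). With $\phi_0$ denoting the Dirac mass, set
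$$\mathcal J(\sigma,\sigma')=\iint\big(\varphi_{q,q'}*(\phi_\sigma\otimes\phi_{\sigma'})\big)(0)\,dq\,dq'.$$

**Lemma C.3.** *We have $\liminf\mathbb EL_n>0$ and $\mathcal J(0,0)<\infty$. Moreover,*
$$\mathbb EL_n^2\le\mathcal J(0,0)+O(n^{-\theta})+o(1),\qquad\liminf\mathbb E[L_nL_{n,\sigma}]\ge\mathcal J(0,\sigma).$$

*Proof.* Expand $\mathbb EL_n^2$ as a sum over tuples $I,J$ and an integral over $q,q'$. Write $x=x_q$, $y=x_{q'}$, $t=\|x-y\|$, and $\vartheta=\|u-u'\|$. Then $t\asymp\vartheta+n^{-1/2}\|z-z'\|$. Let $\pi$ be the expectation of $\phi_\delta(S(q))\phi_\delta(S(q'))$ conditional on the measurements indexed by $I\cup J$. Only values of these measurements in the bounded sets $B_j$ matter.

**Step 1: Close pairs, $t\le1/n$.** Here $\chi_J(y)\ne0$ forces $s_x(a_j)\le C/n$ for all $j\in J$. On $\Omega_n$, the integral over $q'$ is at most $Cn^{-\theta}$ by Lemma C.2. After using this bound, we drop $\Omega_n$ and condition on the measurements in $I\cup J$. The conditional mean of $\phi_\delta(S(q))$ is at most $C$ by Lemma 4.2(I). Each index of $J\setminus I$ has at most $n$ choices and meets its constraint with probability $O(1/n)$. Since $\sum_I\mathbb E\chi_I(x)\le1$, close pairs contribute $O(n^{-\theta})+o(1)$.

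**Step 2: Decay in the normal variables.** Now let $t>1/n$, so that $\delta\le n^{-H}\le t^H$. The product defining $\pi$ vanishes unless $\|S(q)-S(q')\|\le2t^H$. The conditioned measurements contribute at most $Cn^{-1/2}t^{p-1}\le Ct^H$ to this difference.

Split the other measurements into two halves. Suppose $\|z-z'\|\ge C't^H$, with $C'$ large. By (C.5), the product can be nonzero only if the centered contribution of one half to $S(q)-S(q')$ has norm at least $c\|z-z'\|$. By Rosenthal's inequality and Lemma 4.2(II), the $k$th moment of such a contribution is at most
$$C_kt^{kH}\big(1+(nt)^{1-k/2}\big)\le C_kt^{kH}.$$
So, for each half and every $k\ge2$, the required event has probability at most
$$C_k\big(t^H/\|z-z'\|\big)^k.\tag{C.6}$$

**Step 3: Normal-dominated pairs, $t>1/n$ and $\|z-z'\|>\sqrt n\,\vartheta$.** Here $\|z-z'\|/t^H\ge c\sqrt n\,t^{1-H}\ge cn^{p-1}$. All other factors are polynomially bounded in $n$. Taking $k$ large in (C.6) shows that these pairs contribute $o(1)$.

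**Step 4: Tangential pairs, $t>1/n$ and $\|z-z'\|\le\sqrt n\,\vartheta$.** Here $t\le(1+2\tau)\vartheta$ and $\operatorname{dist}(y,\operatorname{span}\{x,e\})\ge\tau\vartheta/2$. So the pair is transversal and $t\asymp\vartheta$.

Condition also on one half, and apply Fourier inversion to the other. The substitution $\xi=(\zeta_1+\zeta_2,t^H\zeta_2)$ turns $\langle\zeta_1,g_x\rangle+\langle\zeta_2,g_y\rangle$ into $\langle\xi,\Xi\rangle$. Since $\hat\phi$ is bounded and integrable, Lemma 4.2(III) bounds the resulting conditional expectation by
$$Ct^{-dH}\int e^{-c\min\{\|\xi\|^2,\|\xi\|\}}\,d\xi+C\delta^{-2d}e^{-c\sqrt n}\le Ct^{-dH}.\tag{C.7}$$
When Step 2 applies, we use (C.6) for one half and (C.7) for the other. In all cases,
$$\pi\le C\vartheta^{-dH}\big(1+\|z-z'\|/\vartheta^H\big)^{-3}.\tag{C.8}$$
The right side is independent of $n$. Its integral over $z'$ is at most $C\vartheta^{-mH}$, which is integrable on $U\times U$ because $H<1$.

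We next sum over $I,J$. The balls $B_j$ are disjoint, so a shared index must occupy the same position in both tuples. Transversality gives $\gamma(A_j(x)\cap A_j(y))\le Ch^2/\vartheta$. Thus pairs sharing $l\ge1$ indices contribute $O((n\vartheta)^{-l})$ to $\sum_{I,J}\mathbb E[\chi_I(x)\chi_J(y)]$. Disjoint pairs contribute $1+O(1/n)$. This sum is therefore bounded on the tangential region, and it tends to one for fixed $\vartheta>0$.

A fixed pair $q,q'$ with $u\ne u'$ is tangential for all large $n$. The conditioned measurements shift $S$ by $O(n^{-1/2})$. The central limit theorem and dominated convergence in the Fourier integral, with the bounds used in (C.7), give $\pi\to\varphi_{q,q'}(0)$ uniformly in these measurements. By (C.8), $\mathcal J(0,0)$ is finite and the tangential contribution tends to $\mathcal J(0,0)$.

**Step 5: The lower bounds.** The same pointwise limit holds with one factor $\phi_\delta$ replaced by $\phi_\sigma$ and the density convolved accordingly. Since $\sum_I\mathbb E\chi_I\to1$, Fatou's lemma gives the bound on the mixed moment. Likewise, Lemma 4.2(I) shows that the conditional mean of $\phi_\delta(S(q))$ tends to the density of $G(q)$ at zero. This density is positive, so $\liminf\mathbb EL_n>0$. ∎

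### C.5 Probability lower bounds

If $p=p_d$, Lemma C.3 gives $\mathbb P(L_n>0)\ge(\mathbb EL_n)^2/\mathbb EL_n^2\ge c$ for large $n$. Lemma C.2 then proves part 3.

Let $p<p_d$, so that $\theta>0$. Bounded convergence gives $\mathbb EL_{n,\sigma}^2\to\mathcal J(\sigma,\sigma)$. Also,
$$\int_{\mathbb R^2}\phi_\sigma(G(u,z))\,dz=(\kappa_1\kappa_2)^{-1}\tilde\phi_\sigma(\Gamma(u)).\tag{C.9}$$
By Proposition 4.3, the integrand of $\mathcal J(\sigma,\sigma)$ is therefore at most $C\vartheta^{-mH}$ after integration in $z,z'$. Dominated convergence gives $\mathcal J(\sigma,\sigma)\to\mathcal J(0,0)$ as $\sigma\to0$. Fatou's lemma gives $\liminf_{\sigma\to0}\mathcal J(0,\sigma)\ge\mathcal J(0,0)$. Expanding the square and using Lemma C.3, we conclude that
$$\lim_{\sigma\to0}\limsup_{n\to\infty}\mathbb E(L_n-L_{n,\sigma})^2=0.\tag{C.10}$$

Cover $\mathbb S$ by finitely many of the patches from Appendix C.3, which do not depend on $K$. Let $\bar L_n$ and $\bar L_{n,\sigma}$ be the sums of the corresponding variables. For fixed $\sigma$, the variables $\bar L_{n,\sigma}$ are uniformly bounded, and their moments converge by finite-dimensional convergence. So they converge in law to $\sum_U\int\phi_\sigma(G(q))\,dq$.

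Let $\mathcal E_K=\{1+\sup_u\|G(u)\|\le K\min(\kappa_1,\kappa_2)\}$. On this event, for $\sigma\le1$, restricting (C.9) to $\|z\|\le K$ does not change the integral. Hence (C.10) and Proposition 4.3 give, for every $b>0$,
$$\limsup_{n\to\infty}\mathbb P(\bar L_n\le b)\le\mathbb P(\mathcal E_K^c)+\mathbb P\Big(\sum_U\Lambda(U)\le2\kappa_1\kappa_2b\Big).$$
The right side can be made arbitrarily small by taking $K$ large and $b$ small. For each fixed $K$, Lemma C.2 gives $M_{d,n}\ge cn^\theta\bar L_n$ on $\Omega_n$. This proves the lower bound in part 2. ∎

## D Probabilistic tools for counting minima

### D.1 Proof of Lemma 4.1

Discard the terms with $\|a\|>\log n$. This changes all probabilities and expectations below by less than any power of $1/n$. For the remaining $a$, the functions $g_x$, $\bar w_x$, and $s_x$ are $(p-1)$-Hölder in $x$, with constants polynomial in $n$. So it suffices to prove the bounds, with a factor of two to spare, on a net of polynomial size. Fix a point $x$ of the net.

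Part (I) follows from Bernstein's inequality. For (II), note that $\mathbb P(s_x\le s)\asymp s$ for small $s$. So more than $K_0$ indices satisfy $s_x\le2\eta$ with probability at most $(Cn^{-\varepsilon})^{K_0}$. Fewer than $d$ satisfy $s_x\le n^{\varepsilon-1}/2$ with probability at most $e^{-cn^\varepsilon}$.

For (III), the bias is $O(\eta^{p-1})$ by (4.1). Up to powers of $\log n$, the entries of $\bar w_xaa^\top$ are bounded by $\eta^{p-2}$ and have second moments at most $1+\eta^{2p-3}$. Moreover,
$$\eta^{p-1}+\eta^{p-2}/n+\sqrt{(1+\eta^{2p-3})/n}\le Cn^{-\varepsilon}\lambda.$$
Bernstein's inequality thus gives failure probability at most $e^{-n^c}$. A union bound over the net, with $K_0$ large, completes the proof. ∎

### D.2 Proof of Lemma 4.2

**Part (I).** Write $a=R\omega$ in polar coordinates, so that $g_x(a)=R^{2p}g_x(\omega)$. The variable $R^{2p}$ has density proportional to $y^{d/(2p)-1}e^{-y^{1/p}/2}$. Its characteristic function $\varrho$ satisfies
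$$|\varrho(s)|\le1-c\min\{s^2,1\},\qquad|\varrho(s)|\le C|s|^{-c}.\tag{D.1}$$
The first bound holds for any law with a density. For the second, cut the integral at $y=|s|^{-1/2}$ and integrate by parts beyond that point.

By (2.1), $|\langle\xi,g_x(\omega)\rangle|$ is a product of four absolute linear forms, each raised to a power at most one. Hölder's inequality gives $\mathbb E|\langle\xi,g_x(\omega)\rangle|^{-c}\le C\|\xi\|^{-c}$ for $c<1/4$. In particular,
$$\mathbb P\big(|\langle\xi,g_x(\omega)\rangle|\ge c\|\xi\|\big)\ge1/2.\tag{D.2}$$
Conditioning on $\omega$ and applying (D.1) proves both bounds on the characteristic function. The density bound follows by Fourier inversion.

**Part (II).** The inequality $|\psi(y+\Delta)-\psi(y)|\le C|\Delta|(|\Delta|+|y|)^{p-2}$ and (2.1) give
$$\|g_y(a')-g_x(a)\|\le C(1+\|a\|)^C\,t\,(t+s_x(a))^{p-2}\tag{D.3}$$
whenever $\|x-y\|+\|a-a'\|\le t\le C$. If $p<3/2$ and $k\ge2$, then $k(2-p)>1$. Integrating across the hyperplanes $Y=0$ and $Z=0$ gives
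$$\mathbb E\big[e^{C\|a\|}(t+s_x(a))^{k(p-2)}\big]\le C_kt^{k(p-2)+1}.\tag{D.4}$$
This proves (II). We also note that (D.3) gives $\mathbb E\|g_y-g_x\|\le Ct$.

**Part (III).** We first record a geometric fact. Let $\xi,v\in\mathbb R^d$ be unit vectors with $\operatorname{dist}(v,\operatorname{span}\{x,e\})\ge c_*$. The vectors $x-e$ and $x+e$ are uniformly nonparallel. After exchanging $e$ and $-e$ if necessary, each of $\xi$, $v$, and $x+e$ is therefore at distance at least $c$ from $\mathbb R(x-e)$. So the unit ball of the hyperplane $\{a:Y=0\}$ contains a set $\mathcal P$ of area at least $c$ on which
$$|Z|\ge c,\qquad|\langle a,\xi\rangle|\ge c,\qquad|\langle a,v\rangle|\ge c.\tag{D.5}$$

Take $v=(y-x)/t$, and let $s\ge t$ be small. For $a$ within distance $s$ of $\mathcal P$, formula (2.2) gives $w\ge cs^{p-2}$ along the segment from $x$ to $y$. Integrating the Hessian along this segment, we obtain
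$$|\langle\xi,g_y(a)-g_x(a)\rangle|\ge cts^{p-2},\qquad\|g_x(a)\|\le Cs^{p-1}.\tag{D.6}$$
These bounds hold on a subset of $\{\|a\|\le2\}$ of Gaussian measure at least $cs$.

Now let $\xi=(\xi_1,\xi_2)\in\mathbb R^{2d}$. By (D.1) and homogeneity,
$$|\mathbb Ee^{i\langle\xi,\Xi\rangle}|\le1-c\Psi(\xi),\qquad\Psi(\xi)=\mathbb E\big[\min\{\langle\xi,\Xi\rangle^2,1\}1_{\{\|a\|\le2\}}\big].$$

If $\|\xi_1\|\ge\|\xi_2\|$, the second component of $\Xi$ has mean norm at most $Ct^{1-H}$, which is small when $t_0$ is small. Then (D.2) and Markov's inequality give $\Psi(\xi)\ge c\min\{\|\xi\|^2,1\}$.

If $\|\xi_1\|<\|\xi_2\|$, apply (D.6) in the direction of $\xi_2$. For $t\le s\le c't^{1-H}$, with $c'$ small, the second component dominates. Hence
$$\Psi(\xi)\ge cs\min\{(\|\xi\|t^{1-H}s^{p-2})^2,1\}.$$
When $\|\xi\|\le\sqrt t$, the choice $s=t$ gives $\Psi(\xi)\ge c\|\xi\|^2$. Otherwise, take $s=\min\{\|\xi\|\sqrt t,\,c't^{1-H}\}$. Then $\|\xi\|t^{1-H}s^{p-2}\ge(\|\xi\|/\sqrt t)^{p-1}\ge1$, so $\Psi(\xi)\ge cs$.

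In every case, $\Psi(\xi)\ge c\min\{\|\xi\|^2,\|\xi\|\sqrt t,t^{1-H}\}$. Replace $\xi$ by $\xi/\sqrt n$, and use $nt\ge1$ and $nt^{1-H}\ge\sqrt n$, to obtain (III). ∎

## E Positivity of the local time

We prove Proposition 4.3. Let $\mathbb W$ be white noise on $L^2(\gamma)$, whose norm we denote by $\|\cdot\|_2$. Realize $G(u)=\mathbb W(g_{\tau u})$. Integrating along geodesics shows that $u\mapsto\mathbb W(f_{\tau u})$ has a $C^1$ version with gradient $\tau\Gamma$. This function attains its minimum on $\mathbb S$, so $\Gamma$ has a zero almost surely. For the positivity claim, it therefore suffices to show that $\Lambda(U)>0$ almost surely on the event that $\Gamma$ has a zero in $U$.

**Step 1: Decompose by scale.** Write $\Gamma(u)=\mathbb W(\tilde g_u)$, where $\tilde g_u$ consists of the tangential coordinates of $g_{\tau u}$. For dyadic $r$, let $\Pi_r$ be conditional expectation with respect to the partition of $\mathbb R^d$ into cubes of side $r$. Put $\vartheta=\|u-v\|$. We claim that, for a small dyadic $r_0$, all $r\le r_0$, and all unit $\xi\in\mathbb R^m$,
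$$\begin{gathered}\|(1-\Pi_r)\langle\xi,\tilde g_u\rangle\|_2\asymp r^H,\qquad\|\langle\xi,\tilde g_v-\tilde g_u\rangle\|_2\asymp\vartheta^H,\\ \|\Pi_r(\tilde g_v-\tilde g_u)\|_2\le C\vartheta r^{H-1}.\end{gathered}\tag{E.1}$$

The variation of the frame contributes only $O(\vartheta)$, which is negligible on a small patch. The upper bounds in the first line follow from (D.3) and (D.4). The lower bound for increments follows from (D.6) with $s=t$.

For the remaining lower bound, use the set $\mathcal P$ in (D.5). The cubes meeting $\mathcal P$ have total measure at least $cr$. On each of them, (2.1) gives $\langle\xi,\tilde g_u\rangle=b\,\psi(Y)+O(r^p)$ for a constant $b$ with $|b|\ge c$. The conditional variance of $\psi(Y)$ on such a cube is at least $cr^{2p-2}$. So the squared norm is at least $cr^{2p-1}=cr^{2H}$.

For the second line, the Gaussian average of $s_x^{p-2}$ over the cube containing $a$ is at most $Ce^{C\|a\|}(r+s_x(a))^{p-2}$. Now apply (D.3) and (D.4). This proves (E.1).

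Say that $f$ has *scale $t$* if, for a fixed constant $C$ and all dyadic $r\le r_0$,
$$\|f\|_2\le C,\qquad\|\Pi_rf\|_2\le C(t/r)^{1-H},\qquad\|(1-\Pi_r)f\|_2\le C(r/t)^H.$$
This property is preserved by averaging. By (E.1), it holds for $t^{-H}(1-\Pi_t)\langle\xi,\tilde g_u\rangle$, and for $t^{-H}\langle\xi,\tilde g_v-\tilde g_u\rangle$ when $\vartheta\le t$. If $f,f'$ have scales $t\le t'\le r_0$, then taking $r\asymp\sqrt{tt'}$ gives
$$|\langle f,f'\rangle|\le\|\Pi_rf\|_2\|f'\|_2+\|f\|_2\|(1-\Pi_r)f'\|_2\le C(t/t')^c.\tag{E.2}$$

**Step 2: Bound the densities.** Let $r_k=2^{-k}r_0$, and let $\mathcal F_k$ be generated by $\mathbb W$ on the range of $\Pi_{r_k}$. These $\sigma$-fields increase to the $\sigma$-field of $\mathbb W$. Write $\Gamma=\Gamma_k^-+\Gamma_k^+$, where $\Gamma_k^-(u)=\mathbb W(\Pi_{r_k}\tilde g_u)$. The fine part $\Gamma_k^+$ is independent of $\mathcal F_k$, and its covariance at each point is comparable to $r_k^{2H}I$.

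If $\vartheta\le c_0r_k$, with $c_0$ small, then (E.1) and (E.2) show that
$$\big(r_k^{-H}\Gamma_k^+(u),\ \vartheta^{-H}(\Gamma_k^+(v)-\Gamma_k^+(u))\big)$$
has covariance at least $cI$. So the density of $(\Gamma_k^+(u),\Gamma_k^+(v))$ is at most
$$C(r_k\vartheta)^{-mH}.\tag{E.3}$$

Subdivide the cube parametrizing $U$ dyadically. If $U$ is small enough, the $2^{mk}$ cells of generation $k$ have diameter at most $c_0r_k$ and measure comparable to $r_k^m$. Taking $k=0$ in (E.3) proves the density bound in the proposition.

That bound is integrable. For any cell $Q$, the mixed second moments of the integrals $\int_Q\tilde\phi_\sigma(\Gamma(u))\,du$ therefore converge as both smoothing parameters tend to zero. So these integrals are Cauchy in $L^2$. Their limits satisfy $0\le\Lambda(Q)\le\Lambda(U)$.

**Step 3: A good cell gives a fixed chance of success.** Call a cell $Q$ of generation $k$ *$b$-good* if $\operatorname{avg}_Q\|\Gamma_k^-\|\le br_k^H$. This event belongs to $\mathcal F_k$. On it, $\|\Gamma_k^-\|\le2br_k^H$ on at least half of $Q$. The one-point density of $\Gamma_k^+$ and (E.3) then give
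$$\mathbb E[\Lambda(Q)\mid\mathcal F_k]\ge c_br_k^{m(1-H)},\qquad\mathbb E[\Lambda(Q)^2\mid\mathcal F_k]\le Cr_k^{2m(1-H)}.$$
Hence $\mathbb P(\Lambda(U)>0\mid\mathcal F_k)\ge c_b^2/C$ whenever generation $k$ contains a $b$-good cell. By Lévy's zero–one law, this conditional probability tends to $1_{\{\Lambda(U)>0\}}$. So $\Lambda(U)>0$ almost surely on the event that infinitely many generations contain a $b$-good cell.

**Step 4: Every zero lies in infinitely many good cells.** For a cell $Q$ of generation $k$, define
$$\Theta(Q)=r_k^{-H}\Big(\operatorname{avg}_{u,v\in Q}\|\Gamma(u)-\Gamma(v)\|+\operatorname{avg}_Q\|\Gamma_k^+\|\Big).$$
Fix a chain $Q_1\supset\dots\supset Q_N$, with $Q_k$ of generation $k$. By (E.1), $\sum_k\Theta(Q_k)$ has mean at most $CN$. By duality, this sum is a supremum of variables $\mathbb W(\sum_kf_k)$, where $f_k$ has scale $r_k$. By (E.2), their variances are at most $CN$.

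The Borell–TIS inequality gives a constant $b_0$ such that the sum exceeds $b_0N$ with probability at most $4^{-mN}$. There are $2^{mN}$ chains. By Borel–Cantelli, almost surely, for all large $N$ and all chains,
$$\sum_{k\le N}\Theta(Q_k)\le b_0N.\tag{E.4}$$

Suppose $\Gamma(u_*)=0$, and take an infinite chain shrinking to $u_*$. By continuity, the averages of $\Gamma$ over its cells tend to zero. Telescoping these averages gives
$$r_k^{-H}\operatorname{avg}_{Q_k}\|\Gamma_k^-\|\le C\sum_{j\ge k}2^{-(j-k)H}\Theta(Q_j).$$
By (E.4), for all large $N$, the sum of the left side over $k\le N$ is at most
$$Cb_0N+C\sum_{j>N}2^{-(j-N)H}b_0j\le C'b_0N.$$
So at least half of $Q_1,\dots,Q_N$ are $2C'b_0$-good for all large $N$. Step 3 now gives $\Lambda(U)>0$. ∎
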